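# The Power of Recruiting in Call Markets: Under Stochastic Dominance, Three Additional Traders on the Smaller Side Suffice in Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a Bulow–Klemperer theorem for the uniform-price call market. There are $m$ unit-demand buyers drawn i.i.d. from $F_B$ and $n$ unit-supply sellers drawn i.i.d. from $F_S$. Both distributions have finite means, and $F_B$ first-order stochastically dominates $F_S$. All trades occur at the lowest market-clearing price, so buyers bid truthfully while sellers inflate their asks.

When $m\ge n$, we show that with **three** additional sellers, **every** Bayes–Nash equilibrium in undominated strategies has expected Gains From Trade (GFT) at least the first-best GFT of the original market. The equilibrium may be asymmetric or mixed, and the distributions need no densities. One additional seller is not enough, already for $m=n=1$.

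We also treat markets in which the sellers are the larger side. With a single buyer, two additional sellers suffice for every $n$, whereas anonymous deterministic prior-independent truthful mechanisms are known to need more than $\log_2 n$. For symmetric equilibria, the number of additional sellers needed is $\Theta(1+\min\{m,n/m\})$ for all $m$ and $n$. Under the weaker assumption of $r$-dominance and $m\ge2$, $O(1+n/(rm))$ additional sellers suffice in every undominated equilibrium.

## 1 Introduction

Bulow and Klemperer [BK96] showed that a standard auction with one more bidder outperforms the optimal mechanism. Part of the force of their theorem is that the auction is one people already use.

The standard institution for two-sided trade is the *call market*. It collects bids and asks and executes all trades at one price that equates supply and demand. Versions of it open stock exchanges and clear wholesale electricity markets. It uses no prior, and buyers pay exactly what sellers receive. It is not truthful, however, and traders who try to move the price give up efficient trades.

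The two-sided Bulow–Klemperer theorems for general distributions concern a different institution, McAfee's truthful Trade Reduction mechanism [McA92]. Babaioff, Goldner, and Gonczarowski [BGG20] asked how many recruits it needs to match the first-best GFT when values stochastically dominate costs. Cai, Liaw, Mehta, and Zhao [CLMZ24] showed that a large constant number on both sides is enough. Recently, Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, Wang, and Zhao [CGJ+26] showed that two recruits on the smaller side are enough.

These results leave open whether a market that recruits also has to change its rules. The outcome of Trade Reduction depends only on the order of the traders' values. The outcome of a call market depends on equilibrium strategies, which vary with the whole prior and rarely have a closed form. The classical efficiency theorems for call markets [SW89, RSW94, CS06] are asymptotic, with constants that depend on the prior. They therefore give no uniform bound on the number of recruits.

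We show that the market can keep its rules, at the cost of one more recruit than Trade Reduction uses.

### 1.1 Our Results

Throughout, the *call market* clears at the lowest market-clearing price. This is the seller's-offer double auction, the mirror image of the buyer's-bid double auction of [SW89]. An *equilibrium* is a Bayes–Nash equilibrium in which buyers bid their values and no seller asks less than her cost. These two conditions exclude only weakly dominated behavior. All distributions have finite means, ties may be broken arbitrarily, and $\mathrm{OPT}(m,n)$ denotes the expected first-best GFT.

**Theorem 1.1 (Three Sellers Suffice).** *Let $m\ge n\ge1$, $c\ge3$, and $F_B\succeq_{\rm FSD}F_S$. Every equilibrium of the call market with $m$ buyers and $n+c$ sellers satisfies*
$$\mathrm{GFT}\ge\mathrm{OPT}(m,n).$$

Negating all values and costs gives the mirror statement: when $m\le n$, three additional buyers suffice for the buyer's-bid double auction.

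The theorem also gives a price-of-anarchy bound, because $\mathrm{OPT}(m,\cdot)$ is concave and vanishes at $0$. Under dominance, with $N\ge4$ sellers and at least $N-3$ buyers, every equilibrium obtains a $1-3/N$ fraction of that market's own first-best GFT.

The constant three cannot be lowered to one. We do not know whether two always suffice when $m\ge n$.

**Theorem 1.2 (One Seller Is Insufficient).** *There are distributions $F_B\succeq_{\rm FSD}F_S$ on $[0,1]$ and a symmetric equilibrium with one buyer and two sellers whose GFT is less than $\mathrm{OPT}(1,1)$.*

**Other market shapes and weaker dominance.** Following [CGJ+26], for $r\in(0,1]$ we write $F_B\succeq_rF_S$ if $1-F_B\ge r(1-F_S)$ everywhere. The case $r=1$ is first-order stochastic dominance.

**Theorem 1.3 (Recruiting under $r$-Dominance).** *Let $m\ge2$, $n\ge1$, $F_B\succeq_rF_S$, and $c\ge2+\frac{2(n+1)}{r(m-1)}$. Every equilibrium with $m$ buyers and $n+c$ sellers satisfies $\mathrm{GFT}\ge\mathrm{OPT}(m,n)$.*

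**Theorem 1.4 (A Single Buyer).** *Let $n\ge1$, $c\ge2$, and $F_B\succeq_{\rm FSD}F_S$. Every equilibrium with one buyer and $n+c$ sellers satisfies $\mathrm{GFT}\ge\mathrm{OPT}(1,n)$.*

With one buyer, $\lfloor\log_2n\rfloor$ recruits are insufficient for every anonymous, deterministic, prior-independent mechanism that is dominant-strategy truthful, individually rational, and weakly budget-balanced [BGG20, Theorem 5.1]. So the call market can need far fewer recruits than any such mechanism.

For symmetric equilibria, we determine the order of the competition complexity in every market.

**Theorem 1.5 (All Market Sizes).** *Let $c^*(m,n)$ be the least $c\ge1$ such that, for all $F_B\succeq_{\rm FSD}F_S$, every symmetric equilibrium with $m$ buyers and $n+c$ sellers satisfies $\mathrm{GFT}\ge\mathrm{OPT}(m,n)$. Then*
$$c^*(m,n)=\Theta\bigl(1+\min\{m,\;n/m\}\bigr).$$

By Theorems 1.3 and 1.4, the same order holds for arbitrary equilibria when $m\ge\sqrt n$.

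| Setting | Truthful mechanisms [BGG20, CGJ+26] | Call market (this work) |
|---|---|---|
| FSD, $m\ge n$ | $\le2$ | $\le3$ |
| FSD, $m=n=1$ | $2$ | $2$ |
| FSD, $m=1$ | $>\log_2n$ (anonymous, deterministic) | $\le2$ |
| FSD, $m\le n$ | $\le m(n+4\sqrt n)$ | $\Theta(\min\{m,n/m\})$ (symmetric equilibria) |
| $r$-dominance | $\le\lceil1/r\rceil+1$ for $m\ge n$ | $O(1+n/(rm))$ for $m\ge2$ |

*Table 1: Additional sellers needed to reach $\mathrm{OPT}(m,n)$.*

### 1.2 Proof Overview

As in [CGJ+26], we write GFT as an integral over price thresholds. Their proof compares gain and loss at each threshold separately. That approach does not carry over, because a seller may hold back supply at one threshold in order to profit at another. Our argument has three steps, none of which solves for the equilibrium.

**Sellers could ask their costs.** Let $V_j(y)$ be the probability that the price is at least $y$ whatever seller $j$ asks. If she asked her cost $s$, she would earn $\int_s^\infty V_j$. This deviation yields a lower bound on GFT that falls short of the first best by at most one unit per threshold.

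**Market power is bounded by the VCG profit.** Consider a fictitious seller who faces, at each threshold, the toughest competition that any real seller faces there. We show that she cannot earn more than a seller earns in the VCG mechanism. In particular, every upper-tail integral of $V=\min_jV_j$ is bounded by the corresponding integral of the efficient probability of sale. The same then holds for $\int hV$, for any non-decreasing weight $h\ge0$.

**One weight works for all equilibria.** We choose $h$ so that $\int hV$ is at most the value of one recruit. It remains to show that $\mathrm{GFT}+\int hV$ covers the first best with $n+1$ sellers, and this can be checked threshold by threshold. The inequality is affine in each seller's behavior. So it suffices to check it when each seller is either truthful or withholds completely.

### 1.3 Related Work

**Competition complexity.** The closest works are [BGG20, CLMZ24, CGJ+26]. We take the benchmark and the dominance assumption from [BGG20]. We take the threshold decomposition and $r$-dominance from [CGJ+26]. A separate literature approximates the first best without recruiting [DMSW22]. There, the optimal prior-dependent mechanism is now known to obtain half of it [LQRW26, BCW+26].

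**Equilibria of call markets.** Satterthwaite and Williams [SW89] and Rustichini, Satterthwaite, and Williams [RSW94] study symmetric equilibria for fixed distributions with positive continuous densities. With $\Theta(n)$ traders per side, the relative loss is $O(1/n^2)$. This is sharper than our bound for a fixed smooth prior and large $n$, but it is not uniform over priors. Cripps and Swinkels [CS06] obtain asymptotic efficiency without symmetry. Satterthwaite, Williams, and Zachariadis [SWZ22] give numerical evidence that strategic losses are minor even in small markets. Jackson and Swinkels [JS05] prove that equilibria exist for atomless distributions with bounded support. We do not address existence in general; our upper bounds apply to every equilibrium that exists.

**Techniques.** Bounding efficiency through unilateral deviations is standard in price-of-anarchy analysis [ST13]. Comparisons between bidders' envelope formulas are used to rule out asymmetric equilibria of first-price auctions [MR03, CH13]. Lemmas 3.2 and 4.1 draw on that idea.

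### 1.4 Paper Organization

Section 2 sets up the model. Section 3 proves Theorem 1.3, and Theorem 1.1 for $m\ge2$. Section 4 proves Theorem 1.4, which covers the remaining case $m=n=1$, and the upper bound in Theorem 1.5. Section 5 proves the lower bounds. Two proofs are deferred to the appendices.

## 2 Model and Preliminaries

The augmented market has $m$ buyers with values $b_i\sim F_B$ and $N=n+c$ sellers with costs $s_j\sim F_S$, all independent. We sort them as $b^{(1)}\ge b^{(2)}\ge\cdots$ and $s^{(1)}\le s^{(2)}\le\cdots$.

For a threshold $y\in\mathbb R$, set
$$a(y)=\Pr[b_1\ge y],\qquad p(y)=\Pr[s_1<y],\qquad z(y)=1-p(y).$$
Taking left limits shows that $r$-dominance implies $a\ge rz$. We drop the argument $y$ when it is fixed.

Let $D(y)$ be the number of buyers with value at least $y$. Let $S_t(y)$ be the number of the first $t$ sellers with cost below $y$. Define
$$\Phi_t=\mathbb E\min\{D,S_t\},\qquad w_t=\Pr[D\ge S_t+1],\qquad v_t=\Pr[D\ge S_t+2].$$
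The number of efficient pairs that straddle $y$ is $\min\{D,S_t\}$. This fact and conditioning on seller $t+1$ give
$$\mathrm{OPT}(m,t)=\int_{\mathbb R}\Phi_t\,dy,\qquad\Phi_{t+1}-\Phi_t=p\,w_t,\qquad w_{t+1}=z\,w_t+p\,v_t.\tag{2.1}$$
We also write $\Pi(s)=\int_s^\infty w_{N-1}(y)\,dy$. This is the expected VCG profit of a seller with cost $s$.

### 2.1 The Call Market and Its Equilibria

**Definition 2.1 (Call Market).** Each trader reports a real number. The price $P$ is the $m$-th lowest of the $m+N$ reports. Buyers above $P$ and sellers below $P$ trade at $P$. Buyers below $P$ and sellers above $P$ do not trade. Among the traders who report exactly $P$, an arbitrary, possibly random, rule selects some to trade so that purchases equal sales.

In an equilibrium, buyers report their values. Each seller $j$ submits a possibly random ask $\alpha_j\ge s_j$ that maximizes her expected profit given her cost. The equilibrium is *symmetric* if all sellers use the same strategy. We write $\mathrm{GFT}$ for the expected total value of the trading buyers minus the expected total cost of the trading sellers.

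Fix an equilibrium. Let $A(y)$ count the asks below $y$, and let $A_{-j}(y)$ omit seller $j$ from this count. Set
$$g_j(y)=\Pr[\alpha_j<y]\le p(y),\qquad W_j=\Pr[D\ge A_{-j}+1],\qquad V_j=\Pr[D\ge A_{-j}+2].$$
The functions $V_j\le W_j$ are non-increasing and left-continuous.

Let $L_j\le H_j$ be the $(m-1)$-th and $m$-th lowest reports other than $j$'s, with $L_j=-\infty$ if $m=1$. Then $W_j(y)=\Pr[H_j\ge y]$ and $V_j(y)=\Pr[L_j\ge y]$.

If $j$ asks $y$, the price is $\min\{\max\{y,L_j\},H_j\}$. She does not sell if $y>H_j$. She does sell if $y<H_j$: either $y<P$, or exactly $m$ reports are at most $P$, and then clearing requires every seller among them to sell. Her expected profit at cost $s$ is therefore
$$(y-s)\Pr[j\text{ sells}]+\int_y^\infty V_j.\tag{2.2}$$

### 2.2 Optimal Asks

For all real $s$ and $y$, define
$$u_j(s,y)=(y-s)W_j(y)+\int_y^\infty V_j,\qquad U_j(s)=\sup_yu_j(s,y).$$
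For $y<s$ we have $u_j(s,y)\le u_j(s,s)$. On $[s,\infty)$, the function $u_j(s,\cdot)$ is non-negative and upper semicontinuous. It tends to $0$ as $y\to\infty$, since $H_j\le b^{(1)}$ and $F_B$ has finite mean. Hence the supremum is attained. We call the maximizers *optimal asks* at $s$.

If $U_j(s)>0$, there is a largest optimal ask $y\ge s$, and it satisfies $W_j(y)>0$. The function $U_j$ is convex, and $0\le U_j(s)\le\mathbb E(b^{(1)}-s)^+$.

**Lemma 2.2.** *In every equilibrium:*

1. *Almost surely, $\alpha_j$ is optimal at $s_j$, and seller $j$ sells whenever $s_j<\alpha_j\le H_j$.*
2. *Suppose $s<s'$, $y$ is optimal at $s$, $y'$ is optimal at $s'$, and $y>y'$. Then $y$ is also optimal at $s'$, and $W_j(y)=W_j(y')$. Moreover, $W_j(y)=0$ or $V_j(y)=1$.*

*Proof.* By (2.2), an ask $y\ge s$ earns at most $u_j(s,y)$. Asks that increase to $y$ earn $u_j(s,y)$ in the limit. So the equilibrium ask earns exactly $u_j(s_j,\alpha_j)=U_j(s_j)$, which gives (1).

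For (2), add the inequalities $u_j(s,y)\ge u_j(s,y')$ and $u_j(s',y')\ge u_j(s',y)$. This gives $W_j(y)\ge W_j(y')$. Hence $W_j$ is constant on $[y',y]$ and both inequalities are tight. It follows that
$$0=u_j(s,y)-u_j(s,y')=\int_{y'}^y(W_j-V_j).$$
By left-continuity, $W_j(y)=V_j(y)$, so $D(y)-A_{-j}(y)$ almost surely differs from $1$. Its support is an interval of integers, because it is a shifted sum of independent Bernoulli variables. So it is almost surely at most $0$ or almost surely at least $2$. ∎

## 3 Upper Bound: Recruiting Three Sellers Suffices

Subsections 3.1 and 3.2 hold for all $m\ge1$ and use no dominance assumption.

### 3.1 Decomposing Equilibrium Gains From Trade

**Lemma 3.1.** *Every equilibrium satisfies $\mathrm{GFT}\ge\int_{\mathbb R}\Psi(y)\,dy$, where*
$$\Psi=\mathbb E\min\{D,A\}+\sum_{j=1}^N(p-g_j)V_j.$$

*Proof.* The realized GFT is the surplus computed from the reports, plus the markups $\alpha_j-s_j$ of the trading sellers. A market-clearing allocation maximizes the reported surplus, so the first part equals $\int\min\{D,A\}\,dy$.

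By (2.2), seller $j$ would earn $\int_{s_j}^\infty V_j$ by asking her cost. Since $\alpha_j$ earns at least as much,
$$(\alpha_j-s_j)\Pr[j\text{ sells}\mid s_j,\alpha_j]\ge\int_{s_j}^{\alpha_j}V_j.$$
Now take expectations and use $\Pr[s_j<y\le\alpha_j]=p(y)-g_j(y)$. ∎

### 3.2 Bounding Market Power

Let $W=\min_jW_j$ and $V=\min_jV_j$ pointwise. Define
$$k(s,y)=(y-s)W(y)+\int_y^\infty V,\qquad K(s)=\sup_yk(s,y).$$
As before, the supremum may be restricted to $y\ge s$. Thus $K$ is convex, $0\le K\le U_j$ for every $j$, and $K(s)\to0$ as $s\to\infty$.

When $K(s)>0$, let $\beta_j(s)$ be seller $j$'s largest optimal ask at $s$, and put $\beta(s)=\max_j\beta_j(s)\ge s$.

**Lemma 3.2.** *In every equilibrium, whenever $K(s)>0$, the right derivative of $K$ satisfies*
$$-K'_+(s)\le\Pr\bigl[D(\beta(s))>S_{N-1}(s)\bigr].\tag{3.1}$$
*Consequently, for every $s$,*
$$\int_s^\infty V\le K(s)\le\Pi(s).\tag{3.2}$$

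*Proof.* Fix $s$ with $K(s)>0$, and write $\beta_j$ and $\beta$ for $\beta_j(s)$ and $\beta(s)$. By Lemma 2.2, almost surely every seller $i$ with $s_i\le s$ asks at most $\beta_i$.

*Step 1: some seller $j$ has $\beta_j=\beta$ and $W_j(\beta)=W(\beta)$.* The quantity $W_i(\beta)$ is smallest for a seller $i$ with the smallest $g_i(\beta)$. Every seller with $\beta_i<\beta$ has $g_i(\beta)\ge F_S(s)$.

Take any $j$ with $\beta_j=\beta$. If $g_j(\beta)\le F_S(s)$, then $\min_ig_i(\beta)$ is attained by a seller with $\beta_i=\beta$, as required. Otherwise, at some cost above $s$, seller $j$ has an optimal ask below $\beta$. Since $W_j(\beta)>0$, Lemma 2.2(2) gives $V_j(\beta)=1$. Then $W_i(\beta)=1$ for all $i$, and $j$ itself works.

*Step 2: $-K'_+(s)\le W(\beta)$.* Take $j$ from Step 1. For $s\le y\le\beta$, the optimality of $\beta$ gives
$$(y-s)W(y)+\int_y^\beta V\le(y-s)W_j(y)+\int_y^\beta V_j\le(\beta-s)W_j(\beta)=(\beta-s)W(\beta).$$
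So $k(s,y)\le k(s,\beta)$, and $K(s)=\sup_{y\ge\beta}k(s,y)$. For $y\ge\beta$ and $\varepsilon>0$, we have $k(s+\varepsilon,y)\ge k(s,y)-\varepsilon W(\beta)$. Hence $K(s+\varepsilon)\ge K(s)-\varepsilon W(\beta)$.

*Step 3: $W(\beta)\le\Pr[D(\beta)>S_{N-1}(s)]$.* Let $J$ be the set of sellers $j$ with $\Pr[s_j<s,\ \alpha_j=\beta]>0$. Sellers outside $J$ with cost below $s$ almost surely ask below $\beta$.

If $J\subseteq\{j\}$ for some $j$, then $A_{-j}(\beta)\ge\#\{i\ne j:s_i<s\}$, and the claim follows. So suppose $|J|\ge2$, and let
$$Y=D(\beta)-\#\{i\notin J:\alpha_i<\beta\}.$$
Assume that $1\le Y<|J|$ has positive probability. By independence, with positive probability it also happens that every seller in $J$ has cost below $s$ and asks $\beta$. On this event $H_j\ge\beta$ for each $j\in J$, so all of $J$ sell by Lemma 2.2(1). Then $P\ge\beta$, and all sellers asking below $\beta$ sell too. This makes more than $D(\beta)$ sales at a price of at least $\beta$, which is impossible.

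The support of $Y$ is an interval of integers, so two cases remain. If $Y\le0$ almost surely, then $W_j(\beta)=0$ for $j\in J$. If $Y\ge|J|$ almost surely, then $D(\beta)>\#\{i\ne j:s_i<s\}$ almost surely for $j\in J$, so the right-hand side of the claim is $1$. This proves (3.1).

Since $\beta\ge s$, (3.1) gives $-K'_+(s)\le w_{N-1}(s)$. The same holds where $K(s)=0$, since there $K'_+(s)=0$. Integrating gives $K\le\Pi$. Finally, $\int_s^\infty V=k(s,s)\le K(s)$. ∎

### 3.3 Balancing the Gain and the Loss

For the rest of this section, assume $m\ge2$, $c\ge3$, and $F_B\succeq_rF_S$. The function $w_{N-1}$ is non-increasing. Let $y_0=\sup\{y:w_{N-1}(y)>0\}\le\infty$.

For $y<y_0$, define
$$R_t=\frac{w_t}{w_{t+1}}\quad(0\le t\le N-2),\qquad h=p\,\frac{w_n}{w_{N-1}}=p\prod_{t=n}^{N-2}R_t.$$

**Lemma 3.3.** *The ratio $R_t\ge1$ is non-decreasing in $t$ and in $y$. In particular, $h$ is non-decreasing on $(-\infty,y_0)$.*

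*Proof.* The variable $X=m-D+S_t$ is a sum of independent Bernoulli variables, and
$$\frac{v_t}{w_t}=\frac{\Pr[X\le m-2]}{\Pr[X\le m-1]}.$$
Single out one summand, with success probability $q$, and let $C$ be the CDF of the sum of the others. The ratio becomes
$$\frac{(1-q)C(m-2)+qC(m-3)}{(1-q)C(m-1)+qC(m-2)}.$$
Its derivative in $q$ has the sign of $C(m-3)C(m-1)-C(m-2)^2$. This is non-positive, because the CDF of a sum of independent Bernoulli variables is log-concave.

Raising $y$ raises all the success probabilities. Adding a seller raises one of them from $0$ to $p$. So $v_t/w_t$ is non-increasing in both $t$ and $y$. The lemma follows from the identity $1/R_t=1-p(1-v_t/w_t)$, which comes from (2.1). ∎

For $y<y_0$ and $t\le n$ we have $v_t>0$. Indeed, $v_t\ge a^mz^t>0$ if $z>0$, and $v_t=w_{t+1}>0$ if $z=0$. We may therefore define
$$\eta_t=\frac{w_t-v_t}{v_t},\qquad\gamma_t=1+z+\dots+z^{n-t}.$$
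By (2.1), $R_t=(1+\eta_t)/(1+z\eta_t)$.

The next lemma reduces the equilibrium problem to an inequality about binomial variables.

**Lemma 3.4.** *Suppose that for all $y<y_0$ with $p(y)>0$ and all $0\le t\le n$,*
$$\eta_t\gamma_t\le c-1+\frac{w_n}{w_{N-1}}.\tag{3.3}$$
*Then every equilibrium satisfies $\mathrm{GFT}\ge\mathrm{OPT}(m,n)$.*

*Proof.* We first show that for every $y<y_0$ and every seller $j$,
$$\Psi+hV_j\ge\Phi_{n+1}.\tag{3.4}$$
This is trivial if $p=0$. Otherwise, view the left-hand side as a function of $(g_1,\dots,g_N)\in[0,p]^N$. It is affine in each coordinate, because $V_i$ does not depend on $g_i$. So its minimum is attained at a vertex of the cube.

Consider a vertex at which $t$ coordinates equal $p$ and the rest equal $0$. If $t\ge n+1$, the left-hand side is at least $\Phi_t\ge\Phi_{n+1}$. If $t\le n$, then every $V_i$ is at least $v_t$, so the left-hand side is at least
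$$\Phi_t+\bigl((N-t)p+h\bigr)v_t.$$

Now add $n+1-t$ sellers to a market with $t$ sellers. If $D\le S_t$, then $\min\{D,S_t\}$ does not change. If $D=S_t+1$, it grows by one exactly when some new seller has cost below $y$, which has probability $p\gamma_t$. If $D\ge S_t+2$, it grows by at most the number of such sellers. Hence
$$\Phi_{n+1}\le\Phi_t+\bigl(p\gamma_t\eta_t+(n+1-t)p\bigr)v_t.$$
Comparing the two displays, (3.4) follows from (3.3).

Next we integrate. By Lemma 3.3, each level set $\{y<y_0:h(y)>\lambda\}$ is empty or an interval with right endpoint $y_0$. Apply (3.2) to each level set and integrate over $\lambda>0$. Since $w_{N-1}$ vanishes above $y_0$, we get
$$\int_{-\infty}^{y_0}hV\le\int_{-\infty}^{y_0}h\,w_{N-1}=\int_{-\infty}^{y_0}(\Phi_{n+1}-\Phi_n)<\infty.$$
Inequality (3.4) holds for every $j$, so it also holds with $V$ in place of $V_j$. Integrating it and subtracting the last display gives
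$$\int_{-\infty}^{y_0}\Psi\ge\int_{-\infty}^{y_0}\Phi_n.$$

If $y_0<\infty$, then $K(y_0)\le\Pi(y_0)=0$, so $W(y)=0$ for every $y>y_0$. At such thresholds $D\le A$ almost surely, and therefore $\Psi\ge\mathbb ED\ge\Phi_n$. Lemma 3.1 and (2.1) complete the proof. ∎

### 3.4 Using Dominance

**Lemma 3.5.** *For $y<y_0$ and $0\le t\le n$,*
$$z\eta_t\le\frac{(t+2)p+(1/r-1)(tp+2)}{m-1}.$$

*Proof.* We may assume $z>0$. Call a trader *low* if her value or cost is below $y$, and *high* otherwise. Then $X=m-D+S_t$ counts the low traders, and $w_t-v_t=\Pr[X=m-1]$.

A configuration with $m-1$ low traders arises in $m-1$ ways from one with $m-2$, by turning one high trader low. Doing so multiplies the probability by that trader's odds of being low. Therefore
$$(m-1)(w_t-v_t)=\mathbb E\Bigl[\Bigl(D\,\frac{1-a}{a}+(t-S_t)\frac pz\Bigr)\mathbb I[D=S_t+2]\Bigr].$$
Dominance gives $z(1-a)/a\le p+(1/r-1)$. Hence
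$$z(m-1)(w_t-v_t)\le\mathbb E\bigl[\bigl((t+2)p+(1/r-1)(S_t+2)\bigr)\,\mathbb I[D\ge S_t+2]\bigr].$$
The probability $\Pr[D\ge S_t+2\mid S_t]$ is non-increasing in $S_t$. So $\mathbb E[S_t\,\mathbb I[D\ge S_t+2]]\le tp\,v_t$. Dividing by $(m-1)v_t$ gives the claim. ∎

*Proof of Theorem 1.3.* We verify (3.3). Since $\gamma_t\le\min\{1/p,\,n+1-t\}$, Lemma 3.5 gives
$$z\eta_t\gamma_t\le\frac{t+2+(1/r-1)\bigl(t+2(n+1-t)\bigr)}{m-1}\le\frac{2(n+1)}{r(m-1)}\le c-2.$$
Also $\eta_t/R_t=z\eta_t+p\eta_t/(1+\eta_t)\le z\eta_t+p$. Hence $\eta_t\gamma_t\le(c-1)R_t$.

On the other hand, Lemma 3.3 and Bernoulli's inequality give
$$\frac{w_n}{w_{N-1}}\ge R_t^{\,c-1}\ge(c-1)(R_t-1).$$
So (3.3) holds, and Lemma 3.4 applies. ∎

When the sellers are the smaller side, a more careful calculation gives the following bound. Its proof is in Appendix A.

**Lemma 3.6.** *Let $r=1$ and $m\ge\max\{n,2\}$. For $y<y_0$ with $p>0$ and for $0\le t\le n$, we have $\eta_t\gamma_t\le2+w_n/w_{n+2}$.*

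*Proof of Theorem 1.1.* Let $m\ge2$. Since $c\ge3$ and $w_{N-1}\le w_{n+2}$, Lemma 3.6 implies (3.3), and Lemma 3.4 applies. The remaining case $m=n=1$ is part of Theorem 1.4, which we prove next. ∎

## 4 Extension to Markets with Few Buyers

With one buyer every $V_j$ vanishes, so the deviation behind Lemma 3.1 earns nothing. We instead let a seller undercut the value of an excluded buyer.

Call an equilibrium *balanced* if the functions $W_j$ and $V_j$ do not depend on $j$, and $g_j(y)$ does not depend on $j$ wherever $W(y)>0$. Symmetric equilibria are balanced. Appendix B proves the following.

**Lemma 4.1.** *If $m=1$, every equilibrium is balanced.*

**Lemma 4.2.** *If $N>m$, every balanced equilibrium satisfies*
$$\mathrm{OPT}(m,N)-\mathrm{GFT}\le\frac{mN}{N-m}\int_{\mathbb R}w_{N-1}(y)\ln\frac1{a(y)}\,dy,$$
*where the integrand is $0$ when $w_{N-1}(y)=0$.*

*Proof.* In a balanced equilibrium, all sellers have the same optimal asks, and $U_j=K$.

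*Step 1: asks are sorted by cost.* Discard the null set of cost–ask pairs whose ask is not optimal, or lies below the essential infimum of all sellers' asks. Any two remaining pairs $(s,\alpha)$ and $(s',\alpha')$ satisfy
$$s<s'\ \text{ and }\ W(\alpha')>0\quad\Longrightarrow\quad\alpha\le\alpha'.\tag{4.1}$$
Indeed, if $\alpha>\alpha'$, then Lemma 2.2(2) gives $V(\alpha)=1$. But $g_j(\alpha)>0$ for some $j$, and hence for all $j$. So with positive probability $A_{-j}(\alpha)=N-1\ge m$, which contradicts $V(\alpha)=1$.

Since $P\le H_j$, almost surely every seller with $\alpha_j\le P$ has $W(\alpha_j)>0$. If in addition $s_j<P$, she sells, by the rules of the market and Lemma 2.2(1). Together with (4.1), this shows that the trading sellers are those with the lowest costs.

Next, suppose that $s^{(i)}<b^{(i)}$ and at least $i$ asks are at most $b^{(i)}$. We claim that at least $i$ trades occur. This is immediate unless $P=b^{(i)}$ and some seller $j$ with $\alpha_j\le P$ does not sell. In that case $s_j=P$. By (4.1), all sellers with cost below $P$ then sell, and there are at least $i$ of them.

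Let $\bar A(y)$ count the asks that are at most $y$. We conclude that
$$\mathrm{OPT}(m,N)-\mathrm{GFT}\le\sum_{i=1}^m\mathbb E\,\ell_i(b^{(i)}),\qquad\ell_i(y)=\int_{-\infty}^y\Pr[\bar A(y)<i\le S_N(t)]\,dt.\tag{4.2}$$

*Step 2: the loss at one buyer value.* Represent each buyer's value as $b(x)$, where $x$ is uniform on $(0,1)$ and $b(\cdot)$ is non-increasing. Fix $x$, put $y=b(x)$, and let $D_x\sim\mathrm{Bin}(m,x)$. Note that $a(y')\le x\le a(y)$ for all $y'>y$. We claim that
$$\sum_{i=1}^m\Pr[D_x=i]\,\ell_i(y)\le\frac N{N-m}\,\Pi(y).\tag{4.3}$$

We may assume that some $\ell_i(y)$ is positive. Then $W(y)>0$, so $K>0$ on $(-\infty,y)$. Also, with positive probability some seller has cost below $y$ and asks above $y$. Her profit is positive, so $W$ is positive somewhere above $y$. It follows that $G=\Pr[\alpha_j\le y]$ does not depend on $j$.

By (4.1), the events $\{\alpha_j\le y\}$ and $\{s_j<t\}$ are nested up to null sets. So the integrand in (4.2) equals $\delta_{i,N}(t)$, where
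$$\delta_{i,M}(t)=\bigl(\Pr[\mathrm{Bin}(M,G)<i]-\Pr[\mathrm{Bin}(M,p(t))<i]\bigr)^+.$$
This vanishes outside the interval $I=\{t<y:p(t)>G\}$. On $I$,
$$\delta_{i,M}(t)=\int_G^{p(t)}M\binom{M-1}{i-1}q^{i-1}(1-q)^{M-i}\,dq.$$
The integrands for $M=N$ and $M=N-1$ have ratio $N(1-q)/(N-i)$. Hence $\delta_{i,N}\le\frac N{N-m}\,\delta_{i,N-1}$.

For $t\in I$, a seller has cost below $t$ and asks above $y$ with positive probability, so $\beta(t)>y$. Thus (3.1) gives $-K'_+(t)\le\Pr[D_x>S_{N-1}(t)]$. For every $s\in I$, we obtain
$$(y-s)\Pr[D_x>\mathrm{Bin}(N-1,G)]\le(y-s)W(y)\le K(s)\le\Pi(y)+\int_s^y\Pr[D_x>S_{N-1}(t)]\,dt.$$
Rearranging gives $\sum_i\Pr[D_x=i]\int_s^y\delta_{i,N-1}\le\Pi(y)$. Letting $s$ decrease to $\inf I$ proves (4.3).

*Step 3: averaging over buyer values.* The $i$-th smallest of $m$ uniform variables has density $i\Pr[D_x=i]/x$. By (4.2) and (4.3), the loss is at most
$$\frac{mN}{N-m}\int_0^1\Pi(b(x))\,\frac{dx}x=\frac{mN}{N-m}\int_{\mathbb R}w_{N-1}(y)\int_{a(y)}^1\frac{dx}x\,dy.\qquad\blacksquare$$

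We compare this loss with the gain from recruiting. By (2.1),
$$\mathrm{OPT}(m,N)-\mathrm{OPT}(m,n)=\int_{\mathbb R}p\sum_{t=n}^{N-1}w_t\,dy.\tag{4.4}$$
In the next two proofs we may assume $z>0$, since otherwise $w_{N-1}=0$. Dominance gives $\ln(1/a)\le\ln(1/z)$.

*Proof of Theorem 1.4.* Here $w_t=az^t$. For $c\ge2$, the integrand in (4.4) is at least
$$p(w_{N-1}+w_{N-2})=(1/z-z)\,w_{N-1}\ge2\ln(1/z)\,w_{N-1}.$$
Since $N/(N-1)\le2$, Lemmas 4.1 and 4.2 finish the proof. ∎

*Proof of the upper bound in Theorem 1.5.* Theorems 1.3 and 1.4 give $c^*=O(1+n/m)$. This settles the case $m>n/2$. For $m\le n/2$, we show that $c=4m+1$ also suffices.

For $l<m$,
$$\Pr[S_{N-1}=l]=\frac{z(N-1)}{N-1-l}\Pr[S_{N-2}=l]\le2z\Pr[S_{N-2}=l].$$
So $w_{N-1}\le2z\,w_{N-2}$, and the integrand in (4.4) is at least
$$4mp\,w_{N-2}\ge2m\,\frac pz\,w_{N-1}\ge2m\ln(1/z)\,w_{N-1}.$$
Since $N/(N-m)\le2$, Lemma 4.2 finishes the proof. ∎

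## 5 Tightness

Both constructions below are equilibria under every tie-breaking rule.

### 5.1 Impossibility of Recruiting One Seller

*Proof of Theorem 1.2.* A seller's cost is $0$ with probability $2/3$ and $1$ otherwise. The buyer's value satisfies $\Pr[b\ge y]=1/(9y)$ for $y\in[1/9,1/3]$, and the remaining mass $1/3$ is at $1$. Then $F_B\succeq_{\rm FSD}F_S$.

Sellers with cost $1$ ask $1$, which is optimal because no value exceeds $1$. Sellers with cost $0$ randomize so that the unconditional distribution of an ask satisfies $\Pr[\alpha\ge y]=1/(3y)$ on $[1/3,1]$. At cost $0$, each ask in $[1/3,1)$ earns $y\cdot\frac13\cdot\frac1{3y}=\frac19$, and no other ask earns more. So this is an equilibrium.

Almost surely the buyer trades only when her value is $1$. Hence
$$\mathrm{GFT}=\frac13\cdot\frac89=\frac8{27}<\frac{6+2\ln3}{27}=\frac23\,\mathbb E[b]=\mathrm{OPT}(1,1).\qquad\blacksquare$$

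### 5.2 Recruiting the Larger Side

*Proof of the lower bound in Theorem 1.5.* We show that every $c$ with $1\le c\le\min\{m,n/m\}/5000$ fails. Set
$$p=\frac{4m}N,\qquad q=\min\Bigl\{p,\frac1{4m}\Bigr\},\qquad x_1=p-\frac1N.$$
A cost is $0$ with probability $p$ and $1$ otherwise. A value is $\theta$ with probability $q$ and $1$ otherwise, where $\theta\in(0,1)$ is chosen below. Dominance holds because $q\le p$.

*The equilibrium.* Let $D^+\sim\mathrm{Bin}(m,1-q)$, $D^-=m$, and $B_x\sim\mathrm{Bin}(N-1,x)$. Define
$$W^\pm(x)=\Pr[D^\pm\ge B_x+1],\qquad V^\pm(x)=\Pr[D^\pm\ge B_x+2],\qquad\lambda^\pm=\frac{-(W^\pm)'}{W^\pm-V^\pm}.$$
Since $-\frac d{dx}\Pr[B_x<d]=\frac{N-d}{1-x}\Pr[B_x=d-1]$, we have $0<\lambda^\pm\le2N$ on $(0,p]$. Put
$$y_1=\exp\Bigl(-\int_{x_1}^p\lambda^+\Bigr)\ge e^{-2},\qquad\theta=y_1\,\frac{W^+(x_1)-V^+(x_1)}{W^-(x_1)-V^+(x_1)}\in(0,y_1).$$
Sellers with cost $1$ ask $1$, which is again optimal. A seller with cost $0$ draws $x$ uniformly from $(0,p)$ and asks
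$$\exp\Bigl(-\int_x^p\lambda^+\Bigr)\ \text{ if }x>x_1,\qquad\theta\exp\Bigl(-\int_x^{x_1}\lambda^-\Bigr)\ \text{ if }x\le x_1.$$

By the choice of $\lambda^\pm$, the function $u_j(0,y)=yW(y)+\int_y^1V$ is constant along each of the two branches. The two constants agree, because
$$u_j(0,\theta)-u_j(0,y_1)=\theta W^-(x_1)+(y_1-\theta)V^+(x_1)-y_1W^+(x_1)=0.$$
On $(\theta,y_1]$, and below the lowest ask, both $W$ and $V$ are constant, so $u_j(0,\cdot)$ is non-decreasing there. It vanishes above $1$. The asks of zero-cost sellers almost surely tie with no other report. So this is a symmetric equilibrium.

*The loss.* Let $M\in\{N-1,N\}$, $x\ge x_1$, and $1\le l\le m$. Then
$$\frac{\Pr[\mathrm{Bin}(M,x)=l-1]}{\Pr[\mathrm{Bin}(M,x)=l]}\le\frac m{(N-m)x_1}\le\frac12.\tag{5.1}$$
Hence $W^-(x_1)\le2\Pr[B_{x_1}=m-1]$. Since $(1-q)^m\ge3/4$, we also have $W^+(x_1)-V^+(x_1)\ge\frac34\Pr[B_{x_1}=m-1]$. So $\theta\ge3e^{-2}/8>1/20$.

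Let $\pi=\Pr[\mathrm{Bin}(N,p)=m]$. Consider the event that exactly one buyer has value $\theta$, exactly $m$ sellers have cost $0$, and at least one of those sellers asks more than $\theta$. Its probability is
$$mq(1-q)^{m-1}\,\pi\,\Bigl(1-\bigl(1-\tfrac1{4m}\bigr)^m\Bigr)\ge\frac3{20}\,mq\pi.$$
On this event the first-best GFT is $m-1+\theta$, but the buyer with value $\theta$ does not trade. Since $mq=p\min\{m,N/(16m)\}\ge312\,cp$, we get
$$\mathrm{OPT}(m,N)-\mathrm{GFT}\ge\frac3{400}\,mq\pi>2cp\pi.$$

*The gain.* By (4.4), (5.1), and $(1-p)^c\ge1/2$,
$$\mathrm{OPT}(m,N)-\mathrm{OPT}(m,n)\le cp\Pr[\mathrm{Bin}(n,p)<m]\le\frac{cp}{(1-p)^c}\Pr[\mathrm{Bin}(N,p)<m]\le2cp\pi.$$
Therefore $\mathrm{GFT}<\mathrm{OPT}(m,n)$. ∎

## A Omitted Proof from Section 3

*Proof of Lemma 3.6.* Write $\eta=\eta_t$, and let $\kappa$ be any upper bound on $(t+2)/(m-1)$. Lemma 3.5 gives $z\eta\le\kappa p$. Hence $\eta/p\le\eta+\kappa$ and $z\le\kappa/(\eta+\kappa)$. By Lemma 3.3,
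$$\frac{w_n}{w_{n+2}}\ge R_t^2,\qquad R_t=\frac{1+\eta}{1+z\eta}\ge\frac{(\eta+1)(\eta+\kappa)}{(\kappa+1)\eta+\kappa}.\tag{A.1}$$
Since $n\le m$, the following three cases are exhaustive.

*Case 1: $(t+2)/(m-1)\le2$.* Take $\kappa=2$. Then $\eta\gamma_t\le\eta/p\le\eta+2$, so it suffices to show $R_t\ge\sqrt\eta$. With $x=\sqrt\eta$, this follows from (A.1) and
$$(x^2+1)(x^2+2)-x(3x^2+2)=\bigl(x^2-\tfrac32x\bigr)^2+\tfrac34\bigl(x-\tfrac43\bigr)^2+\tfrac23>0.$$

*Case 2: $t=n$.* Here $\gamma_t=1$ and we may take $\kappa=4$. It suffices to show $R_t^2\ge\eta-2$. This follows from (A.1) and
$$(\eta+1)^2(\eta+4)^2-(\eta-2)(5\eta+4)^2=\bigl(\eta^2-\tfrac{15}2\eta-\tfrac{53}8\bigr)^2+\tfrac{37}8\eta+\tfrac{263}{64}>0.$$

*Case 3: $m=n=2$ and $t=1$.* Here $z>0$, because $w_{N-1}>0$ and $N>m$. Put $x=p/z$ and $\xi=2(1-a)/a$. Dominance gives $0\le\xi\le2x$.

For every $l$, we have $v_l=a^2z^l$ and $w_l=a^2z^l(1+\xi+lx)$. The claim therefore reads
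$$(\xi+x)\,\frac{2+x}{1+x}\le2+(1+x)^2\,\frac{1+\xi+2x}{1+\xi+4x}.$$
The left side is linear in $\xi$ and the right side is concave in $\xi$, so it suffices to check the endpoints.

At $\xi=0$, the left side is at most $1+x$. The right side is at least $2+(1+x)^2/2$, which is larger.

At $\xi=2x$, multiply the difference of the two sides by $(1+x)(1+6x)$. The result is
$$4x^4-5x^3-12x^2+15x+3=(2x-3)^2\bigl(x^2+\tfrac74x\bigr)+3-\tfrac34x.$$
This is non-negative for $x\le4$. For $x>4$, the first term on the right alone exceeds $\frac34x$. ∎

## B Omitted Proof from Section 4

*Proof of Lemma 4.1.* With one buyer, $V_j=0$ and $W_j=a\prod_{l\ne j}(1-g_l)$. It suffices to show that $W_i=W_j$ for all $i\ne j$, since this forces $g_i=g_j$ wherever $W>0$.

We use two facts. First, $W_i(y)>W_j(y)$ implies $g_i(y)>g_j(y)$, and the converse holds when $W_j(y)>0$. Second, Lemma 2.2(2) gives:

(∗) If $U_j(s)>0$, then each of seller $j$'s optimal asks at $s$ is at most each of her optimal asks at any higher cost.

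*Step 1: $U_i=U_j$.* Suppose $U_i(s)>U_j(s)$, and let $y$ be optimal for $i$ at $s$. Then $W_i(y)>W_j(y)$. Together with (∗), this gives $g_j(y)<g_i(y)\le F_S(s)$.

So with positive probability, seller $j$ has cost at most $s$ and asks at least $y$. By Lemma 2.2(2), she has an optimal ask $y'\ge y$ at $s$. If $U_i$ and $U_j$ are differentiable at $s$, then
$$-U_j'(s)=W_j(y')\le W_j(y)<W_i(y)=-U_i'(s).$$
Thus the locally Lipschitz function $U_i-U_j$ is decreasing wherever it is positive. If it is positive anywhere, it stays bounded away from $0$ as $s\to-\infty$.

However, $W_j(y)\ge(1-g_i(y))W_i(y)$ gives $U_j(s)\ge(1-F_S(s))U_i(s)$. Hence
$$U_i(s)-U_j(s)\le F_S(s)\,\mathbb E(b_1-s)^+.$$
This tends to $0$ as $s\to-\infty$, because both means are finite. The contradiction shows that $U_i=U_j$. Call the common function $U$.

*Step 2: $W_i=W_j$.* Suppose $W_i(y)>W_j(y)$. Then $g_j(y)<g_i(y)\le p(y)$, and $U>0$ on $(-\infty,y)$. So the event $E=\{s_j<y\le\alpha_j\}$ has positive probability.

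For almost every ask $\alpha$ that $j$ submits on $E$, we have $W_j(\alpha)>0$. We also have $W_j(\alpha)\ge W_i(\alpha)$, because $U_i=U_j$. Hence $g_j(\alpha)\ge g_i(\alpha)\ge g_i(y)$.

By (∗), seller $j$ almost surely asks at least $\alpha$ when her cost is at least $y$. Therefore
$$g_j(\alpha)=g_j(y)+\Pr[E\text{ and }\alpha_j<\alpha].$$
The last term is less than $g_i(y)-g_j(y)$ for a set of asks $\alpha$ that has positive probability on $E$. For those asks $g_j(\alpha)<g_i(y)$, a contradiction. ∎
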